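# An Elementary Convergence Proof for Iterative Conditional Fitting in Gaussian Covariance Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A covariance graph model prescribes zeros in a Gaussian covariance matrix. Drton and Richardson fit such a model by cycling through least squares regressions, and their main theorem states that, with probability one, the estimates converge to a saddle point or a local maximum of the likelihood. We give a short, self-contained proof of the full theorem. It has two ingredients: completing a square in a single regression, and counting monomials.

## 1 INTRODUCTION

Marginal independences among jointly Gaussian variables are zeros in their covariance matrix, and a pattern of such zeros can be recorded in a bi-directed graph. The likelihood of the resulting model may have several modes. Drton and Richardson (2003) proposed an algorithm for maximum likelihood (ML) estimation, now called iterative conditional fitting, which never decreases the likelihood. Convergence of the likelihood values is therefore easy. The difficulty in their Theorem 4 is the convergence of the estimates themselves.

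A complete proof can be assembled from the literature by combining the theory of iterative partial maximization with a finiteness theorem from algebraic geometry. This article replaces each of the two by a few lines of linear algebra.

Section 2 describes the model and the algorithm and reviews the existing arguments. Section 3 contains the new proof, and Section 4 notes some extensions.

## 2 COVARIANCE GRAPH MODELS

Let $G$ be a bi-directed graph on $V=\{1,\dots,p\}$. Write $-i=V\setminus\{i\}$, $\mathrm{sp}(i)=\{j\mid j\leftrightarrow i\}$ and $\mathrm{nsp}(i)=(-i)\setminus \mathrm{sp}(i)$. The parameter space $\mathbf P(G)$ consists of the positive definite matrices $\Sigma=(\sigma_{ij})$ with $\sigma_{ij}=0$ whenever $j\in\mathrm{nsp}(i)$.

The data form a $p\times n$ matrix $Y$, $n\ge p$, whose columns are i.i.d. centered Gaussian vectors with nonsingular covariance matrix. As in the original theorem, we assume that $S=YY'/n$ is positive definite, an event of probability one.

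### 2.1 THE LIKELIHOOD EQUATIONS

Up to an additive constant, the log-likelihood $\ell$ equals $-nf/2$, where

$$f(\Sigma)=\log|\Sigma|+\mathrm{tr}(\Sigma^{-1}S).$$

The derivative of $f$ in a symmetric direction $H$ is $-\mathrm{tr}(WH)$, with

$$W=(w_{ij})=\Sigma^{-1}(S-\Sigma)\Sigma^{-1}. \tag{1}$$

Hence the stationary points of $\ell$ in $\mathbf P(G)$ are the solutions of the likelihood equations

$$w_{ij}=0\qquad\text{for } j=i \text{ and for } j\leftrightarrow i. \tag{2}$$

A *saddle point* is a stationary point that is neither a local maximum nor a local minimum.

### 2.2 THE ALGORITHM

Fix a vertex $i$. A matrix $\Sigma\in\mathbf P(G)$ is determined by its block $\Sigma_{-i,-i}$ together with

$$B=\Sigma_{i,-i}\Sigma_{-i,-i}^{-1},\qquad \lambda=\sigma_{ii}-B\,\Sigma_{-i,-i}B'>0 .$$

The zeros in row $i$ say that $B$ lies in the linear space $L=\{b\mid b\,\Sigma_{-i,\mathrm{nsp}(i)}=0\}$. The *update of $\Sigma$ at $i$* is the matrix $\hat\Sigma$ obtained by keeping $\Sigma_{-i,-i}$ and replacing $B$ and $\lambda$ by

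$$\hat B=\arg\min_{b\in L}\|Y_i-bY_{-i}\|^2,\qquad \hat\lambda=\tfrac1n\|Y_i-\hat BY_{-i}\|^2. \tag{3}$$

Here subscripts on $Y$ select rows. The rows are linearly independent, so $\hat B$ is unique and $\hat\lambda>0$. Thus $\hat\Sigma\in\mathbf P(G)$.

This is the update of Drton and Richardson (2003, §4.4). Indeed, solving the equations of $L$ for $b_{\mathrm{nsp}(i)}$ leaves $b_{\mathrm{sp}(i)}$ free and gives $bY_{-i}=b_{\mathrm{sp}(i)}Z_i$, where

$$Z_i=Y_{\mathrm{sp}(i)}-\Sigma_{\mathrm{sp}(i),\mathrm{nsp}(i)}\Sigma_{\mathrm{nsp}(i),\mathrm{nsp}(i)}^{-1}Y_{\mathrm{nsp}(i)}$$

are their pseudo-variables.

The algorithm starts from any $\hat\Sigma^{(0)}\in\mathbf P(G)$. In iteration $r$ it puts $\hat\Sigma^{(r,0)}=\hat\Sigma^{(r)}$, takes $\hat\Sigma^{(r,i)}$ to be the update of $\hat\Sigma^{(r,i-1)}$ at $i$ for $i=1,\dots,p$, and returns $\hat\Sigma^{(r+1)}=\hat\Sigma^{(r,p)}$.

### 2.3 EXISTING ARGUMENTS

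Drton and Richardson (2003, §4.5) deduce convergence from the assertion that, almost surely, different solutions of (2) have different likelihoods. They do not prove this assertion. In the journal version, Chaudhuri, Drton and Richardson (2007), convergence is stated under the hypothesis that (2) has finitely many solutions. It is derived from the appendix of Drton and Eichler (2006), which treats algorithms whose partial maximizers are unique and depend continuously on the current estimate. For such algorithms the set of accumulation points is shown to be invariant under the iteration, to consist of fixed points, and to be compact and connected.

The finiteness hypothesis holds for generic $S$. This fact underlies the ML degree studied by Sturmfels, Timme and Zwiernik (2020), and a proof in a more general setting is given by Di Rocco, Gustafsson and Schaffler (2022, Lemmas 2.4 and 2.5). They show that the pairs of data and complex critical points form a vector bundle of the same dimension as the data space, and then apply the theorem on the dimension of a general fiber.

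This combination is the simplest complete earlier proof of which we are aware. We keep its outline, but need neither the fixed point theory nor the geometry. Convergence of descent methods can also be approached through the Łojasiewicz gradient inequality (Absil, Mahony and Andrews 2005). That route requires no genericity, but the inequality is much deeper than anything used below.

## 3 NEW PROOF

### 3.1 THE IDEA

A bounded sequence whose steps tend to zero either converges or has infinitely many accumulation points; compare Ostrowski (1966, Theorem 28.1). We show that the steps tend to zero by computing the gain in likelihood from one regression.

To limit the number of accumulation points, we solve (1) for the data:

$$S=\Sigma+\Sigma W\Sigma. \tag{4}$$

At a solution of (2), the matrices $\Sigma$ and $W$ have complementary patterns of zeros (see also Sturmfels, Timme and Zwiernik 2020, Proposition 3.1). Together they have $d=p(p+1)/2$ free entries, exactly as many as $S$. So the entries of $S$ and any one entry of $\Sigma$ are $d+1$ polynomials in $d$ variables. These must satisfy a polynomial relation, which for almost every $S$ leaves only finitely many values for that entry of $\Sigma$.

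### 3.2 AN EXAMPLE

For the graph $1\leftrightarrow3\leftrightarrow4\leftrightarrow2$, the matrix $\Sigma$ has seven free entries and $W$ has three, namely $w_{12}$, $w_{14}$ and $w_{23}$. Equation (4) expresses the ten distinct entries of $S$ in these ten variables. For instance,

$$S_{11}=\sigma_{11},\qquad S_{33}=\sigma_{33}+2\sigma_{13}\sigma_{34}w_{14}.$$

The first equation is already the desired relation for $\sigma_{11}$. A relation for $\sigma_{33}$ would require eliminating the other nine variables, but we only need to know that one exists.

### 3.3 COMPLETING A SQUARE

We divide the regression coefficients by the residual standard deviation. This is a familiar device for making a Gaussian regression log-likelihood concave; see e.g. Olsen (1978).

**Proposition 1** *Let $\hat\Sigma$ be the update of $\Sigma\in\mathbf P(G)$ at $i$. There are row vectors $v$ and $\hat v$, with $\hat vS\hat v'=1$, such that*

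$$\Sigma^{-1}-\hat\Sigma^{-1}=v'v-\hat v'\hat v, \tag{5}$$

$$f(\Sigma)-f(\hat\Sigma)\ \ge\ (v-\hat v)S(v-\hat v)'. \tag{6}$$

*Moreover, $\hat\Sigma$ satisfies the equations (2) in row $i$.*

*Proof.* List vertex $i$ first and put

$$v=\frac{(1,-B)}{\sqrt\lambda},\qquad \hat v=\frac{(1,-\hat B)}{\sqrt{\hat\lambda}},\qquad \rho=\sqrt{\hat\lambda/\lambda}.$$

The formulas for a partitioned matrix read

$$|\Sigma|=\lambda\,|\Sigma_{-i,-i}|,\qquad \Sigma^{-1}=\begin{pmatrix}0&0\\0&\Sigma_{-i,-i}^{-1}\end{pmatrix}+v'v,$$

and likewise for $\hat\Sigma$, with the same block $\Sigma_{-i,-i}$. This gives (5).

The definition of $\hat\lambda$ says that $\hat vS\hat v'=1$. Since $\hat B-B\in L$, the least squares residual $Y_i-\hat BY_{-i}$ is orthogonal to $(\hat B-B)Y_{-i}$. Hence $(1,-B)S(1,-\hat B)'=\hat\lambda$, that is, $vS\hat v'=\rho$. Therefore

$$f(\Sigma)-f(\hat\Sigma)=vSv'-1-2\log\rho=(v-\hat v)S(v-\hat v)'+2(\rho-1-\log\rho),$$

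and (6) follows from $\log\rho\le\rho-1$.

All matrices in $\mathbf P(G)$ with the given block $\Sigma_{-i,-i}$ have the same update $\hat\Sigma$. By (6), $\hat\Sigma$ minimizes $f$ among them, so the derivatives of $f$ with respect to the free entries in row $i$ vanish at $\hat\Sigma$. $\square$

### 3.4 COUNTING MONOMIALS

The algebraic dependence of $d+1$ polynomials in $d$ variables is classical (see Perron 1924). We include the standard counting argument for it in the next proof.

**Proposition 2** *With probability one, the equations (2) have only finitely many solutions in $\mathbf P(G)$.*

*Proof.* Identify symmetric matrices with points of $\mathbb R^d$. Split $x\in\mathbb R^d$ as $x=\Sigma_x+W_x$, where $\Sigma_x$ keeps the entries on the diagonal and on the edges of $G$, and $W_x$ keeps the others. The polynomial map

$$\Phi(x)=\Sigma_x+\Sigma_xW_x\Sigma_x$$

has degree at most three and depends only on $G$. If $\Sigma$ solves (2), then $x=\Sigma+W$ satisfies $\Sigma_x=\Sigma$ and, by (4), $\Phi(x)=S$.

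Fix a position $(i,j)$ with $i=j$ or $i\leftrightarrow j$. The real polynomials $Q(s,t)$, with $s\in\mathbb R^d$ and $t\in\mathbb R$, that have degree less than $m$ in each variable form a space of dimension $m^{d+1}$. The linear map

$$Q\ \mapsto\ Q(\Phi(x),x_{ij})$$

sends them to polynomials in $x$ of degree less than $(3d+1)m$ in each variable, a space of dimension $(3d+1)^dm^d$. For $m>(3d+1)^d$ its kernel contains some $Q\neq0$. This $Q$ does not depend on the data, and

$$Q(S,\sigma_{ij})=0\qquad\text{for every solution }\Sigma\text{ of (2)}. \tag{7}$$

Regard $Q$ as a polynomial in $t$, and let $c(s)$ be one of its nonzero coefficients. Since $n\ge p$, the matrices $yy'/n$, $y\in\mathbb R^{p\times n}$, cover the open cone of positive definite matrices. So $c(yy'/n)$ is a nonzero polynomial in $y$, and its zero set has Lebesgue measure zero. As $Y$ has a density, $c(S)\ne0$ with probability one. In that case (7) allows only finitely many values of $\sigma_{ij}$. Applying this to each of the finitely many positions proves the claim. $\square$

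### 3.5 CONVERGENCE

*Likelihood values.* If $\kappa_1,\dots,\kappa_p$ are the eigenvalues of $S^{1/2}\Sigma^{-1}S^{1/2}$, then

$$f(\Sigma)=\log|S|+\sum_{k=1}^p(\kappa_k-\log\kappa_k).$$

The function $\kappa-\log\kappa$ is positive and tends to infinity at $0$ and at $\infty$. By (6), no update increases $f$, so along the algorithm the $\kappa_k$ stay in a compact subinterval of $(0,\infty)$. Thus all $\hat\Sigma^{(r,i)}$ lie in one compact subset of $\mathbf P(G)$, and their values of $f$ decrease to a finite limit. By continuity, $f$ equals this limit at every accumulation point.

*Accumulation points.* Along the successive updates, the left side of (6) therefore tends to zero. Since $S$ is positive definite, $v-\hat v\to0$, while $\hat vS\hat v'=1$ keeps $\hat v$ bounded. By (5), we have $\hat\Sigma-\Sigma=\Sigma(v'v-\hat v'\hat v)\hat\Sigma$, and hence

$$\hat\Sigma^{(r,i)}-\hat\Sigma^{(r,i-1)}\to0\qquad(r\to\infty,\ i\in V). \tag{8}$$

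Suppose that $\hat\Sigma^{(r)}\to\Sigma^*$ along a subsequence. By (8), $\hat\Sigma^{(r,i)}\to\Sigma^*$ along the same subsequence for every $i$. Since $\hat\Sigma^{(r,i)}$ satisfies row $i$ of (2), the limit $\Sigma^*$ satisfies all of (2).

In particular, $a\mapsto f(a\Sigma^*)$ is stationary at $a=1$, which means that $\mathrm{tr}\{(\Sigma^*)^{-1}S\}=p$. Then

$$f(a\Sigma^*)-f(\Sigma^*)=p\,(\log a+1/a-1)>0\qquad(a>0,\ a\ne1).$$

So $\Sigma^*$ is a stationary point of $\ell$ that is not a local minimum.

*The whole sequence.* Suppose that the bounded sequence $\hat\Sigma^{(r)}$ does not converge. Then some entry $z_r=\hat\sigma^{(r)}_{ij}$ has $\liminf z_r<\limsup z_r$. For every $t$ strictly between these numbers, $z_r<t\le z_{r+1}$ holds for infinitely many $r$, and (8) gives $z_r\to t$ along these $r$. A further subsequence of the matrices converges to a solution of (2) with entry $t$ in position $(i,j)$. Hence (2) has infinitely many solutions, which by Proposition 2 happens only with probability zero.

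We have proved all parts of Theorem 4 of Drton and Richardson (2003).

**Theorem 3** *Let $S$ be positive definite, and run the algorithm of Section 2.2 from any starting value in $\mathbf P(G)$. Each accumulation point of $\hat\Sigma^{(r)}$ is a saddle point or a local maximum of $\ell$, and $\ell$ is constant on the set of accumulation points. With probability one, the entire sequence converges to such a point.*

## 4 CONCLUSION/EXTENSIONS

The convergence theorem follows from the orthogonality of least squares residuals and a comparison of the dimensions of two vector spaces.

The exceptional event in Proposition 2 is defined by polynomials that depend only on $G$. A single null set therefore serves for all starting values, including those computed from the data. Normality was used only to ensure that $Y$ has a density, so the conclusion also holds when the model is misspecified, provided a density exists.

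The proof is unchanged if the order of the vertices varies from one iteration to the next. It also covers an unknown mean when $n\ge p+1$. In that case one centers the rows of $Y$, and $S$ is still a polynomial in the data whose values cover the positive definite cone.
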